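# Baton: Optimal GPU Stream Assignment under a Stream Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep learning (DL) engines run independent operators concurrently by placing them on different GPU streams. The stream assignment algorithm of Nimble (Kwon et al., 2020) achieves maximum logical concurrency with the minimum number $\sigma^*$ of synchronizations. Yet it can use a linear number of streams on a graph for which two suffice. We present Baton, an algorithm that minimizes the number of synchronizations under every feasible stream budget, and we determine the exact worst-case trade-off between the two resources. With the fewest possible streams, namely the width of the graph, Baton needs at most $\sigma^*$, $\frac43\sigma^*$ and $\frac32\sigma^*$ synchronizations for width at most two, width three and larger width, respectively. Lowering either fraction by a constant requires a linear number of streams. Moreover, the ratio $\frac32$ is attainable in almost-linear time, whereas exact optimization is as hard as transitive reduction. When operators arrive online, a single algorithm attains both the best deterministic stream bound and the best deterministic competitive ratio, which is 2.

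## 1 Introduction

A neural network with parallel branches can be accelerated by distributing its operators over several GPU streams. Each stream runs its operators in order, and a dependency between two streams is enforced by a synchronization. Kwon, Yu, Jeong and Chun [1] turned the choice of streams into an optimization problem. They require independent operators to receive different streams, and subject to this they minimize the number of synchronizations. Their main theorem (Theorem 4 of [1]) solves the problem by one bipartite matching, in $O(n^3)$ time for $n$ operators.

This guarantee treats streams as free. We point out two questions that it leaves open. First, a runtime may have only a fixed pool of streams, and the matching gives no way to respect that limit. Second, even an optimal algorithm might need many more synchronizations when streams are scarce, and [1] gives no bound on this loss.

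To answer the first question, we present Baton. It treats a stream as a token that moves along the graph and may pass operators without executing them. One minimum-cost flow then gives an optimal assignment for any budget and any nonnegative synchronization costs. With an unlimited budget and unit costs this is the theorem of [1]. A binary search also finds the fewest streams with which the optimum of [1] can be reached.

The answer to the second question is our main contribution. Let $w$ be the largest number of pairwise independent operators, and let $\sigma_k$ be the optimum with $k\ge w$ streams. We prove that $\sigma_w=\sigma^*$ for $w\le2$, and that otherwise

$$\sigma_{w+j}\;\le\;\sigma^*+\frac1\gamma\Big(\sqrt{\sigma^*}-\sqrt{2j}\Big)_+^2,\qquad \gamma=\begin{cases}3,&w=3,\\2,&w\ge4,\end{cases}$$

where $a_+=\max(a,0)$. The inequality follows from an integer formula that is exact for every width, every budget and every amount of loss (Theorem 5).

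The same view of streams gives two further results. An assignment with $w$ streams and at most $\frac32\sigma^*$ synchronizations can be found in almost-linear time, without the graph reduction on which [1] depends. For networks revealed one operator at a time, $w(w+1)/2$ streams and $2\sigma^*$ synchronizations suffice simultaneously, and no deterministic algorithm improves either bound.

## 2 Background

We recall the model of [1] and the matching that solves it.

**Computation Graphs.** The input is a directed acyclic graph (DAG) $G=(V,E)$ with $n=|V|$ nodes and size $m=|V|+|E|$. We write $u<v$ if a nonempty path leads from $u$ to $v$. A *chain* is a set of pairwise comparable nodes, and an *antichain* is a set of pairwise incomparable nodes. The *width* $w$ is the largest size of an antichain. By Dilworth's theorem [2], it is also the fewest chains that partition $V$.

The *minimum equivalent graph* (MEG), or transitive reduction, is the graph $G'=(V,E')$ that keeps an edge of $G$ exactly when it is the only path between its ends. It has the same reachability relation as $G$ [3].

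**Stream Assignments.** A map $f$ from nodes to streams has *maximum logical concurrency* if the nodes of each stream form a chain. Throughout, *assignment* means a map with this property. Thus an assignment with at most $k$ streams exists if and only if $k\ge w$.

Call an edge $(u,v)\in E'$ *internal* if $f(u)=f(v)$, and let $I(f)$ be the set of internal edges. The edges on which $f$ must synchronize are exactly those of $E'\setminus I(f)$ (Lemma 1). We put

$$\operatorname{sync}(f)=|E'|-|I(f)|,\qquad \sigma_k=\min\{\operatorname{sync}(f): f\text{ uses at most }k\text{ streams}\},\qquad \sigma^*=\min_k\sigma_k .$$

**Nimble's Algorithm.** Let $B$ be the bipartite graph with an edge $x_uy_v$ for each $(u,v)\in E'$. We identify its edges with $E'$ and write $\nu$ for its matching number. A maximum matching of $B$ partitions $V$ into $K=n-\nu$ paths, and Nimble gives each path a stream. The main theorem of [1] says that this is optimal, so

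$$\sigma_K=\sigma^*=|E'|-\nu .$$

## 3 Motivation

Three examples show what the matching misses. A *row* on a finite set $R$ of integers has two nodes $a_p,b_p$ for each $p\in R$. For consecutive members $p<p'$ of $R$, it also has a *junction* $c$, with edges from $a_p$ and $b_p$ to $c$ and from $c$ to $a_{p'}$ and $b_{p'}$.

**A Maximum Matching Wastes Streams.** In the row on $\{0,\dots,N\}$ we have $n=3N+2$ and $\nu=2N$, so Nimble's algorithm opens $N+2$ streams. Two streams reach the same optimum: one runs the nodes $a_p$, and the other runs everything else.

**Merging Streams Afterwards Is Not Enough.** Add to this row a path $r_0\to\dots\to r_N$ and the edges $a_p\to r_{p+1}$ for $p<N$. Now $\nu=3N$, and giving the new path a third stream is optimal. However, another maximum matching contains all $N$ edges $a_p\to r_{p+1}$. No chain contains two of them, so the paths of that matching cannot be merged into fewer than $N$ streams.

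**Matchings Do Not Describe All Assignments.** Theorem 2 of [1] asserts a bijection between matchings of $B$ and assignments, up to renaming streams. The map is not surjective. On the path $u\to v\to z$, it never produces the streams $\{u,z\}$ and $\{v\}$. The main theorem of [1] remains true, as Lemma 1 confirms. The omitted assignments are those in which a stream pauses and later resumes, and a budget makes them necessary.

## 4 Algorithm Design

### 4.1 Stream Assignment Algorithm

**Goal of the Algorithm.** Given a budget $k\ge w$, we seek an assignment that meets three goals:

- **Maximum logical concurrency.** Incomparable nodes receive different streams.
- **Stream budget.** At most $k$ streams are used.
- **Minimum synchronization cost.** Subject to the above, the total cost of $E'\setminus I(f)$ is smallest.

Edge costs are given by $\theta:E\to\mathbb Z_{\ge0}$. Outside Theorem 2 we take $\theta\equiv1$.

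> **Algorithm 1: Baton.**
>
> **Input:** a DAG $G$, costs $\theta$, and a budget $k\ge w$. **Output:** an assignment $f$.
>
> **Step 1.** Compute the MEG $G'=(V,E')$.
>
> **Step 2.** For each $v\in V$, create a node $x_v$ with supply 1, a node $y_v$ with demand 1, and a transit node $z_v$. Create $s$ with supply $k$ and $t$ with demand $k$.
>
> **Step 3.** For each $(u,v)\in E'$, add the arc $x_u\to y_v$ of cost $-\theta(u,v)$ and the arcs $z_u\to z_v$ and $z_u\to y_v$. For each $v$, add $x_v\to z_v$, $s\to y_v$ and $x_v\to t$. Add $s\to t$. All arcs are uncapacitated, and unspecified costs are zero.
>
> **Step 4.** Find an integral minimum-cost flow and decompose it into unit paths.
>
> **Step 5.** Whenever a unit travels from $x_u$ to $y_v$, place $v$ directly after $u$ on the same stream.

**Algorithm Description.** A unit of flow leaving $x_u$ is a stream that has just executed $u$. It can continue with a child of $u$ and save a synchronization, or move through the transit nodes to any descendant, or retire at $t$. New streams enter from $s$.

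Four theorems support the main result, and Appendix A proves them. For a matching $M$ of $B$, let $G'_M$ be obtained from $G'$ by subdividing each edge of $M$ with one new node.

**Theorem 1.** *For a matching $M$ of $B$ and an integer $k\ge1$, the following are equivalent.*

*(a) Some assignment $f$ with at most $k$ streams has $M\subseteq I(f)$.*

*(b) Some $k$ source-to-sink paths of $G'$, not necessarily distinct, together contain all nodes and all edges of $M$.*

*(c) The width of $G'_M$ is at most $k$.*

**Theorem 2.** *Algorithm 1 meets the three goals. The optimal cost is a convex, nonincreasing function of the integer $k\ge w$.*

### 4.2 Trade-off between Streams and Synchronizations

Recall that $\gamma=3$ for $w=3$ and $\gamma=2$ for $w\ge4$.

**Theorem 3.** *If $w\le2$, then $\sigma_w=\sigma^*$. If $w\ge3$, then*
$$\sigma^*\ge\gamma\,(\sigma_w-\sigma^*)+2(K-w).$$

**Theorem 4.** *For all integers $w\ge3$ and $g,\ell\ge1$, there is a DAG of width $w$ with $O(w+g+\ell)$ nodes such that*
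$$\sigma^*=\gamma g+2\ell\qquad\text{and}\qquad \sigma_{w+j}\ge\sigma^*+g-j\lceil g/\ell\rceil\quad\text{for all } j\ge0 .$$

**Theorem 5 (main theorem).** *For every DAG and every budget $k\ge w$, Algorithm 1 returns an assignment with at most $k$ streams and exactly $\sigma_k$ synchronizations. If $w\le2$, this number is $\sigma^*$.*

*For all integers $w\ge3$, $j\ge0$ and $e\ge1$, the smallest value of $\sigma^*$ among DAGs of width $w$ with $\sigma_{w+j}\ge\sigma^*+e$ is exactly*
$$\min_{d\in\mathbb Z_{\ge1}}\Big[\gamma\,(e+dj)+2\big(j+\lceil e/d\rceil\big)\Big].\tag{1}$$

***Proof of Theorem 5.*** The first two claims follow from Theorems 2 and 3.

Consider a DAG of width $w$ with $\sigma_{w+j}\ge\sigma^*+e$, and let $\delta_i=\sigma_{w+i-1}-\sigma_{w+i}$ for $i\ge1$. By Theorem 2, the $\delta_i$ are nonincreasing nonnegative integers. They vanish for $i>K-w$, and $\sum_{i>j}\delta_i\ge e$. Put $d=\delta_{j+1}$, so that $d\ge1$.

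The first $j$ terms are at least $d$, which gives $\sigma_w-\sigma^*\ge e+dj$. The later terms are at most $d$, which gives $e\le d(K-w-j)$ and hence $K-w\ge j+\lceil e/d\rceil$. Substituting both bounds into Theorem 3 shows that $\sigma^*$ is at least (1).

Conversely, let $d$ attain the minimum in (1). Apply Theorem 4 with $g=e+dj$ and $\ell=j+\lceil e/d\rceil$. Then $\sigma^*$ equals (1). Since $g\le d\ell$, we also have $\sigma_{w+j}-\sigma^*\ge g-dj=e$. ∎

## 5 Evaluation

Our evaluation is analytical. The table compares worst-case guarantees, where $\tau$ denotes the time needed to compute the MEG.

| Algorithm | Streams | Synchronizations | Time |
|---|---|---|---|
| Nimble, as stated in [1] | $K$, possibly $\Theta(n)$ at $w=2$ | $\sigma^*$ | $O(n^3)$ |
| Baton, no budget | fewest that allow $\sigma^*$ | $\sigma^*$ | $\tau+m^{1+o(1)}$ |
| Baton, budget $k$ | at most $k$ | $\sigma_k\le\frac32\sigma^*$ | $\tau+m^{1+o(1)}$ |
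| Baton without the MEG | $w$ | at most $\frac32\sigma^*$ | $m^{1+o(1)}$ |
| Online Baton | at most $w(w+1)/2$ | at most $2\sigma^*$ | polynomial |

### 5.1 Impact of the Stream Budget

**Corollary 1.** *For $w\ge3$ and $j\ge0$,*
$$\sigma_{w+j}\le\sigma^*+\tfrac1\gamma\big(\sqrt{\sigma^*}-\sqrt{2j}\big)_+^2 .$$
*In particular, $\sigma_w\le(1+1/\gamma)\sigma^*$. For every $w\ge3$ and $0<\varepsilon<1/\gamma$, there are arbitrarily large DAGs of width $w$ on which every assignment with at most $(1+1/\gamma-\varepsilon)\sigma^*$ synchronizations uses $\Omega(\varepsilon^2n)$ streams.*

***Proof.*** Let $e=\sigma_{w+j}-\sigma^*$, and assume $e\ge1$. By Theorem 5 and the inequality of arithmetic and geometric means, for some $d\ge1$,
$$\sigma^*\ge\gamma e+2j+\gamma dj+2e/d\ge\big(\sqrt{\gamma e}+\sqrt{2j}\big)^2 .$$
This gives the upper bound.

For the lower bound, take $d\ge1$ and $j\ge w$, and apply Theorem 4 with $\ell=(d+1)j$ and $g=d\ell$. Then $n=O(d^2j)$ and
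$$\frac{\sigma_{w+j}-\sigma^*}{\sigma^*}\ge\frac{d^2}{(\gamma d+2)(d+1)}=\frac1\gamma-O(1/d).$$
A suitable $d=O(1/\varepsilon)$ makes this exceed $1/\gamma-\varepsilon$, and $j$ can be arbitrarily large. ∎

Thus $1+1/\gamma$ is a threshold. At that ratio $w$ streams always suffice, while any smaller constant ratio can require linearly many.

### 5.2 Running Time

**Theorem 6.**

*(a) For polynomially bounded costs, Algorithm 1 runs deterministically in time $\tau+m^{1+o(1)}$. Within the same bound, one can find an assignment of minimum cost over all budgets that uses the fewest streams among such assignments.*

*(b) An assignment with $w$ streams and at most $\frac32\sigma^*$ synchronizations can be found deterministically in time $m^{1+o(1)}$.*

*(c) Computing the MEG reduces in linear time to finding any assignment with $\sigma^*$ synchronizations, even if only the map $f$ is output.*

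By (c), an exact algorithm cannot avoid the cost of transitive reduction. Part (b) outputs the map $f$. Listing its minimum set of synchronizations is a separate task.

### 5.3 Dynamic Networks

Nimble assumes that the whole graph is known in advance. Suppose instead that nodes arrive in a topological order, each with its incoming edges, and must be assigned irrevocably on arrival. Felsner [4] proved that in this setting a deterministic algorithm can partition every order of width at most $w$ into $w(w+1)/2$ chains, and that no deterministic algorithm guarantees fewer. His result does not consider synchronizations. We show that they can be controlled with no extra streams.

**Theorem 7.** *Every online assignment algorithm can be converted, with polynomial overhead, into one that uses no more streams and at most $2\sigma^*$ synchronizations. Hence $w(w+1)/2$ streams and $2\sigma^*$ synchronizations are achievable together. No deterministic online algorithm has competitive ratio below 2, even with unlimited streams, an additive constant, and $w=2$.*

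## 6 Related Works

The closest work is Nimble [1], from which we take the model, the use of the MEG and the graph $B$. Opara [5] replaces its matching by a faster greedy heuristic. The runtime of Parravicini et al. [6] assigns and reuses streams dynamically by local rules. Resynchronization [7] saves synchronizations by inserting new ones, whereas our model never orders two independent operators. To our knowledge, earlier work does not bound the synchronizations lost to a stream budget.

The flow techniques behind Algorithm 1 are classical. Fulkerson [8] reduced chain partitioning to matching, and Ntafos and Hakimi [9] treated path covers by minimum flows. Frank [10] used minimum-cost flows of varying value to study families of chains. Cáceres [11] computes a minimum chain partition in almost-linear time by moving chain labels along a flow. We borrow that idea for our tokens and for the decomposition in Step 4. These works optimize the number of chains or the number of nodes covered. Our contribution is the joint treatment of chains and internal edges, chiefly the exact trade-off (1).

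## 7 Conclusion

We extended the optimality theorem of [1] to every stream budget and determined exactly how much a budget can cost. The fewest possible streams always suffice to come within a factor $\frac32$ of the unconstrained optimum. It remains open whether a smaller ratio is attainable in almost-linear time when streams are unlimited.

## Broader Impact

This work is theoretical. It changes where operators run and leaves their results unchanged. We count streams and synchronizations and make no claim about measured latency.

## References

[1] W. Kwon, G.-I. Yu, E. Jeong and B.-G. Chun. Nimble: Lightweight and parallel GPU task scheduling for deep learning. *NeurIPS*, 2020. arXiv:2012.02732.

[2] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1950.

[3] A. V. Aho, M. R. Garey and J. D. Ullman. The transitive reduction of a directed graph. *SIAM Journal on Computing* 1, 1972.

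[4] S. Felsner. On-line chain partitions of orders. *Theoretical Computer Science* 175, 1997.

[5] A. Chen, F. Xu, L. Han, Y. Dong, L. Chen, Z. Zhou and F. Liu. Opara: Exploiting operator parallelism for expediting DNN inference on GPUs. arXiv:2312.10351.

[6] A. Parravicini et al. DAG-based scheduling with resource sharing for multi-task applications in a polyglot GPU runtime. arXiv:2012.09646.

[7] S. S. Bhattacharyya, S. Sriram and E. A. Lee. Resynchronization of multiprocessor schedules, Part 1. Technical report, UC Berkeley, 1996.

[8] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the AMS* 7, 1956.

[9] S. C. Ntafos and S. L. Hakimi. On path cover problems in digraphs and applications to program testing. *IEEE Transactions on Software Engineering* 5, 1979.

[10] A. Frank. On chain and antichain families of a partially ordered set. *Journal of Combinatorial Theory B* 29, 1980.

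[11] M. Cáceres. Minimum chain cover in almost linear time. arXiv:2305.02166.

[12] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023. arXiv:2309.16629.

## Appendix A Proofs on the Stream Assignment Algorithm

**Problem Setting.** As in [1], a set $\Lambda\subseteq E$ of synchronized edges is *safe* for $f$ if, for every $(u,v)\in E$ with $f(u)\ne f(v)$, some path from $u$ to $v$ meets $\Lambda$. The following lemma is essentially contained in [1].

**Lemma 1.** *For an assignment $f$, a set $\Lambda\subseteq E$ is safe if and only if it contains $E'\setminus I(f)$. The set $I(f)$ is a matching of $B$, and the ends of each internal edge are consecutive on their stream. Consequently $\sigma_K=\sigma^*=|E'|-\nu$.*

***Proof of Lemma 1.*** An edge of $E'\setminus I(f)$ is the only path between its ends, so it belongs to every safe set. Conversely, if $(u,v)\in E$ and $f(u)\ne f(v)$, then a path from $u$ to $v$ in $G'$ changes stream on some edge.

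No node lies strictly between the ends of an edge of $E'$. Hence the ends of an internal edge are consecutive on their stream, and $I(f)$ is a matching. This gives $\operatorname{sync}(f)\ge|E'|-\nu$. The $K$ paths formed by a maximum matching attain this bound. ∎

**Notation.** A *port* is a non-isolated vertex of $B$, that is, $x_v$ for a non-sink $v$ or $y_v$ for a non-source $v$. Let $P$ be the number of ports. The sources form an antichain, and so do the sinks. Therefore

$$P\ge2n-2w=2\nu+2(K-w).\tag{2}$$

For $F\subseteq E'$, let $\nu(F)$ be the largest size of a matching contained in $F$. A port is *exposed* by a matching if no edge of the matching meets it.

### A.1 Proof of Theorem 1

**(a) implies (b).** Extend the chain of each stream to a source-to-sink path of $G'$. An edge of $M$ is the only path between its ends, so it lies on the path of its stream. Repeat paths if there are fewer than $k$.

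**(b) and (c) are equivalent.** Condition (b) says that $k$ source-to-sink paths cover the nodes of $G'_M$. Every chain extends to such a path, so Dilworth's theorem applies.

**(b) implies (a).** Put one token at the start of each path, and let $\varphi(u,v)$ count the paths that use $(u,v)$. We process the nodes in topological order and send exactly $\varphi(u,v)$ tokens along each edge. The number of tokens that reach $v$ is then the number of paths through $v$, which is positive.

One of these tokens executes $v$. If $M$ contains an edge $(u,v)$, we choose the token that executed $u$. Otherwise we choose any. If $M$ contains an edge $(v,v')$, we send the chosen token along it, which is possible because $\varphi(v,v')\ge1$. Unless $v$ is a sink, the remaining tokens are distributed so as to match $\varphi$.

Since $M$ is a matching, these rules do not conflict, and the required token is always present. Each token follows a path, so the nodes it executes form a chain. Taking the tokens as streams gives $M\subseteq I(f)$. ∎

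### A.2 Proof of Theorem 2

Let $f$ have $k'\le k$ nonempty streams. For consecutive nodes $u,v$ of a stream, send one unit from $x_u$ to $y_v$. Use the direct arc if $(u,v)\in E'$, and otherwise follow a path of $G'$ through the transit nodes. Serve the first node of each stream from $s$, send the unit of its last node to $t$, and send $k-k'$ units along $s\to t$. By Lemma 1, this feasible flow has cost $-\theta(I(f))$.

Conversely, take an integral feasible flow. The network is acyclic, so the flow decomposes into unit paths from supplies to demands. A path from $x_u$ to $y_v$ implies $u<v$. Step 5 gives each node at most one successor and at most one predecessor, so it partitions $V$ into chains. The first node of each chain is served from $s$, so there are at most $k$ chains. Each used arc $x_u\to y_v$ carries one unit and yields an internal edge. As $\theta\ge0$, the resulting assignment has $\theta(I(f))$ at least the negative of the flow cost.

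Thus the minimum flow cost equals $-\max_f\theta(I(f))$, and Algorithm 1 is optimal.

The flow problem is a linear program whose right-hand side is affine in $k$, so its value is convex in $k$. For integer $k$ it has an integral optimum. Monotonicity is immediate from the definition of a budget. ∎

### A.3 Proof of Theorem 3

Fix a maximum matching $M^*$ of $B$, so that $\sigma^*=|E'\setminus M^*|$. We first prove a counting lemma that holds for any covering family of paths.

**Lemma 2.** *Let $F$ be the set of edges used by a family of source-to-sink paths of $G'$ that covers $V$. Put $g=\nu-\nu(F)$. There is a matching $M\subseteq F$ of size $\nu(F)$ such that*
$$\sigma^*\ge2g+2(K-w)+|M\setminus M^*| .$$

***Proof of Lemma 2.*** Among the maximum matchings in $F$, choose $M$ with $|M\cap M^*|$ largest. Every port meets an edge of $F$, because every node lies on one of the paths. For each port $q$ exposed by $M$, choose such an edge $e_q$.

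The other end of $e_q$ is covered by $M$, since otherwise $e_q$ could be added to $M$. Hence the edges $e_q$ are distinct and lie outside $M$.

Suppose that some $e_q$ belongs to $M^*$. Then the edge of $M$ at its other end does not belong to $M^*$. Exchanging the two edges increases $|M\cap M^*|$, which is a contradiction.

So $E'\setminus M^*$ contains the $P-2|M|$ edges $e_q$ and, disjointly from them, the edges of $M\setminus M^*$. By (2), $P-2|M|\ge2g+2(K-w)$. ∎

***Proof of Theorem 3.*** Take an optimal assignment $f$ with $w$ streams. By Theorem 1, some $w$ source-to-sink paths cover $V$ and $I(f)$. Let $F$ be their edge set. Again by Theorem 1, every matching in $F$ can be made internal with $w$ streams. Hence $\nu(F)=|I(f)|$, and the number $g$ of Lemma 2 equals $\sigma_w-\sigma^*$. For $w\ge4$, the lemma now gives the result.

For smaller widths, take $M$ from Lemma 2. The symmetric difference of $M$ and $M^*$ contains at least $g$ vertex-disjoint $M$-augmenting paths in $B$. Each joins an exposed port $x_u$ to an exposed port $y_v$. We use the following observation.

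> $(\ast)$ If $x_u$ is an exposed port, then $F\setminus M$ contains an edge $(u,c)$ such that $y_c$ is covered by $M$ and $c$ lies on at least two of the $w$ paths.

Indeed, choose any $(u,c)\in F$. Since $M$ is maximum in $F$, it contains an edge $(u',c)$ with $u'\ne u$. These two edges lie on different paths. The symmetric statement holds for an exposed port $y_v$.

*Width at most two.* Suppose that $g>0$, and let $x_u$ be an end of an augmenting path. The node $c$ of $(\ast)$ lies on all the paths, so it is comparable with every node. Distinct children of a node in $G'$ are incomparable. Hence $c$ is the only child of each of its parents in $G'$. The component of $x_u$ in $B$ is therefore a star centered at $y_c$. Its center is covered by $M$, so it contains no augmenting path. This contradiction gives $g=0$.

*Width three.* We claim that no edge $(u,v)\in E'$ has both ports exposed. Suppose that one does. By $(\ast)$ and its symmetric form, there are edges $(u,c)$ and $(c',v)$ in $F\setminus M$ such that each of $c$ and $c'$ lies on two of the three paths. So some path contains both $c$ and $c'$. If $c\le c'$, then $u<c\le c'<v$, which contradicts $(u,v)\in E'$. Thus $c'<c$.

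The matching $M^+=M\cup\{(u,v)\}$ is larger than $I(f)$, so it cannot be made internal with three streams. By Theorem 1, $G'_{M^+}$ has an antichain of size four, while $G'_M$ has width at most three. Subdividing an edge does not change reachability among the old nodes. The antichain therefore consists of the node $\mu$ that subdivides $(u,v)$ and an antichain $A$ of three nodes of $G'_M$.

The three paths cover $G'_M$, so each contains exactly one member of $A$. Let $\alpha$ be the member on a path that uses $(u,c)$. This edge is not subdivided, so $\alpha\le u$ or $\alpha\ge c$. The first case would give $\alpha<\mu$, and hence $\alpha\ge c$. Symmetrically, some $\beta\in A$ satisfies $\beta\le c'$. Then $\beta\le c'<c\le\alpha$, which contradicts that $A$ is an antichain. The claim follows.

Each of the $g$ disjoint augmenting paths thus has at least three edges, and so contains an edge of $M\setminus M^*$. Lemma 2 gives $\sigma^*\ge3g+2(K-3)$. ∎

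### A.4 Proof of Theorem 4

An isolated node raises the width by one, occupies a stream of its own and needs no synchronization. It therefore suffices to treat $w=3$ and $w=4$.

We use the rows of Section 3. A node with subscript $p$ has *index* $p$, and the junction following $a_p$ has index $p+\frac12$. The index will increase strictly along every edge. Each construction has $g$ edges called *long*. All other edges are *short*.

**Width three.** Take the row on $\{0,\dots,g+\ell\}$ and a path $r_0\to\dots\to r_{g+\ell}$. For each $0\le p<g$, add the short edge $a_p\to r_{p+1}$ and the long edge $r_p\to a_{p+\ell+1}$. Put
$$A_h=\{a_{h\ell},\,b_{h\ell},\,r_{h\ell}\}.$$

**Width four.** Color the integers $0,\dots,g+\ell+1$ by
$$\chi(p)=\begin{cases}p\bmod2,&\ell\text{ odd},\\ \big(p+\lfloor p/(\ell+2)\rfloor\big)\bmod2,&\ell\text{ even}.\end{cases}$$
In both cases $\chi(p+\ell+2)\ne\chi(p)$ and $\chi(h\ell)\ne\chi(h\ell+1)$ for all integers $p,h\ge0$. Take one row on each color class. For each $0\le p<g$, add the long edge $a_p\to a_{p+\ell+2}$, which changes row. Put
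$$A_h=\{a_{h\ell},\,b_{h\ell},\,a_{h\ell+1},\,b_{h\ell+1}\}.$$

In both constructions there are $g+\ell$ junctions, and $A_h$ is defined for $1\le h\le\lceil g/\ell\rceil$. Each $A_h$ is an antichain. For width four this uses the fact that changing row raises the index by at least $\ell+2$. A row is covered by two paths, so the widths are exactly 3 and 4.

**Every edge is in the MEG.** A short edge either enters a node whose parents all have the same index, or leaves a junction, whose children have the same index. A second path between its ends would pass through two nodes of equal index, which is impossible.

A path between the ends of a long edge must leave the path of the nodes $r_p$ (width three) or change row (width four). So it contains a long edge. All long edges raise the index by the same amount, and hence the path is that single edge.

**The unconstrained optimum.** Every short edge meets a port of a junction or a port $y_{r_p}$ with $p\ge1$. A matching thus contains at most $\lambda$ short edges, where $\lambda=3(g+\ell)$ for width three and $\lambda=2(g+\ell)$ for width four.

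There is a matching of size $\lambda+g$. Take all long edges and all edges between junctions and nodes $b_p$. For width three, also take $a_p\to r_{p+1}$ for $p<g$ and $r_p\to r_{p+1}$ for $g\le p<g+\ell$. Hence $\nu=\lambda+g$.

The number of short edges is $5(g+\ell)+g$ for width three and $4(g+\ell)$ for width four. Subtracting $\lambda$ gives $\sigma^*=3g+2\ell$ and $\sigma^*=2g+2\ell$, respectively.

**The optimum with $w+j$ streams.** Let group $h$ consist of the long edges whose tail has index in $[(h-1)\ell,\,h\ell)$. Every tail in this group has smaller index than every node of $A_h$, and every head has larger index.

The ends of an internal edge are consecutive on their stream. So a stream with an internal edge from group $h$ contains no node of $A_h$ and no second internal edge from that group. The antichain $A_h$ occupies $w$ streams, so at most $j$ edges of the group are internal. It follows that
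$$|I(f)|\le\lambda+j\lceil g/\ell\rceil=\nu-g+j\lceil g/\ell\rceil ,$$
which is the required bound. ∎

### A.5 Time Complexity Analysis: Proof of Theorem 6

We use Theorem 1.1 of [12]: an exact minimum-cost flow in a network of size $m$ with polynomially bounded integral demands, capacities and costs can be computed deterministically in time $m^{1+o(1)}$.

**(a)** We may assume $k\le n$ and give every arc capacity $2n$. The network has size $O(m)$, so the flow takes time $m^{1+o(1)}$.

Step 5 needs only the two ends of each unit path. Following the idea of [11], process the network in topological order, and store at each node the origins of the units that have reached it. Keep each list in a balanced tree that supports concatenation and splitting by size in $O(\log n)$ time. Each arc needs one split and one concatenation, for a total of $O(m\log n)$.

The optimal cost is monotone in $k$. A binary search with $O(\log n)$ flow computations finds the least budget whose optimum equals that for $k=n$.

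**(b)** Consider the families of $w$ source-to-sink paths of $G$ that cover $V$. We find one with the largest total number of edges, represented as a flow. Split each node by an arc with lower bound 1, give each edge of $G$ cost $-1$, and send $w$ units from the sources to the sinks. The value $w$ is the least feasible flow value, so binary search finds it.

Let $F$ be the set of edges with positive flow. An edge outside $E'$ could be replaced by a longer path between its ends without uncovering any node. By maximality, $F\subseteq E'$.

The graph $(V,F)$ is thus its own MEG, and $w$ of its source-to-sink paths cover all its nodes and edges. Run Algorithm 1 on it with budget $w$, skipping Step 1. By Theorems 1 and 2, the output $f$ has $\nu(F)$ internal edges in $F$. Chains of $(V,F)$ are chains of $G$, so $f$ is an assignment for $G$. Since $K\ge w$, Lemma 2 gives
$$\operatorname{sync}(f)\le|E'|-\nu(F)=\sigma^*+\big(\nu-\nu(F)\big)\le\tfrac32\sigma^* .$$

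**(c)** Let $D_0$ be a DAG whose MEG is wanted. Form a DAG $D$ with nodes $(v,i)$ for $i\in\{0,1,2\}$, and with edges $(u,i)\to(v,\min(i+1,2))$ for each edge $(u,v)$ of $D_0$. That edge is absent from the MEG exactly when $(u,0)$ reaches $(v,2)$. It suffices to answer these reachability queries in $D$.

Build $G$ from two disjoint copies $D^1,D^2$ of $D$. Give each node of each copy a new private parent and a new private child. For each query $(s,t)$, add four new nodes $a^1,a^2,b^1,b^2$ and the edges
$$a^i\to s^i,\qquad t^i\to b^i,\qquad a^i\to b^i\quad(i=1,2),\qquad a^1\to b^2 .$$
The graph $G$ has linear size. Call the three edges from $\{a^1,a^2\}$ to $\{b^1,b^2\}$ the *test edges* of the query. The edge $a^1\to b^2$ is always in the MEG of $G$. The other two are in it exactly when $s$ does not reach $t$.

Every edge other than a test edge meets a port of a node of $D^1$ or $D^2$. The private edges match all these ports, one per edge, and use no port of a test edge. Consequently, every maximum matching of $B$ restricts to a maximum matching on each query's test edges in the MEG. That restriction is $\{a^1\to b^2\}$ if $s$ reaches $t$, and $\{a^1\to b^1,\ a^2\to b^2\}$ otherwise.

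If $\operatorname{sync}(f)=\sigma^*$, then $I(f)$ is a maximum matching. Hence $s$ reaches $t$ if and only if $f(a^1)=f(b^2)$. ∎

### A.6 Proof of Theorem 7

**Upper bound.** A new node has no edge to an old node. Hence the MEG edges among the nodes seen so far are known and never change.

Simulate the given algorithm $\mathcal A$. We maintain one token for each of its chains, with exactly one token resting at the last node of each chain. When $v$ arrives, there are two cases.

- If $\mathcal A$ appends $v$ to a chain ending at $u$, choose a path from $u$ to $v$ in $G'$ and set the token at $u$ in motion.
- If $\mathcal A$ opens a new chain, choose a path from a source to $v$ in $G'$ and let a new token arrive at that source.

The moving token follows the chosen path. Whenever it arrives at a node where another token rests, it stays there and the other token continues. The token that reaches $v$ executes $v$ and rests there.

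This preserves the invariant. Each token moves only along edges, so the tokens define an assignment $f$ with no more streams than $\mathcal A$ uses. The exchange rule also ensures that the first token to leave a node is the one that executed it.

Consider a component of $B$ that has an edge. It contains a port $y_{v'}$, and an edge at this port is traversed when $v'$ arrives. Let $(u,v)$ be the first edge of the component ever traversed. All edges of $G'$ that leave $u$ or enter $v$ belong to this component. So this traversal is the first departure from $u$ and the first arrival at $v$. The same token therefore executes both nodes, and $(u,v)$ is internal.

Let $\kappa$ be the number of components of $B$ that have an edge. We have shown that $\operatorname{sync}(f)\le|E'|-\kappa$. A connected graph has at most one more vertex than it has edges, so $2\nu\le P\le|E'|+\kappa$. Thus
$$\operatorname{sync}(f)\le|E'|-\kappa\le2|E'|-2\nu=2\sigma^* .$$
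Taking $\mathcal A$ to be Felsner's algorithm gives the stated stream bound.

**Lower bound.** Start with a level of two sources. Given the current level, present a node $v$ whose parents are both nodes of that level. If $v$ is placed on the stream of one parent, call that parent $a$. Otherwise let $a$ be either parent. Call the other parent $b$. Then present a node $v'$ whose only parent is $a$, and take $\{v,v'\}$ as the next level.

Every edge joins consecutive levels, so every edge is in the MEG. If $v$ shares the stream of $a$, then neither $(b,v)$ nor $(a,v')$ is internal. Otherwise neither edge into $v$ is internal. The algorithm therefore pays at least $2N$ synchronizations in $N$ rounds.

The edges $(b,v)$ and $(a,v')$ from all rounds form two paths that cover the graph. Hence the width is two and $\sigma^*\le N$. Letting $N$ grow proves the claim. ∎
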